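# Near-Optimal Spectral Bases from Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Laplacian eigenvectors computed from a bisimulation metric are good features in every Markov Decision Process. For the standard construction they are not. Whichever decreasing function of the metric serves as the similarity, the error can exceed the optimum by a factor polynomial in the number $n$ of states. We introduce a different Laplacian, with no bandwidth to tune, that always succeeds. For every MDP and all $m$ at once, its first $2m$ eigenvectors approximate the Lipschitz functions of the metric within a factor $O(\log n)$ of the best $m$ features, in the maximum norm. This class contains the normalized optimal value function. A damped value iteration on these eigenvectors always converges, and it matches the best bisimulation bound for $m$ aggregate features up to a logarithm. No assumption is made on the dynamics or on the geometry of the state space. We also show that no other weighting of the graphs in our construction removes the logarithm, and that every method respecting the symmetries of the metric loses a power of it.

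## Introduction

Large Markov Decision Processes (MDPs) are often solved by writing the value function as a linear combination of a few features. The result depends heavily on the features, so one would like to derive them from the MDP and know that they are adequate.

Two families of methods are relevant here. Spectral methods use the smoothest eigenvectors of a graph over the states (Mahadevan 2005). They produce a single ordered basis that can be truncated anywhere, but the usual graph ignores rewards (Petrik 2007). Aggregation methods group states that are close in a bisimulation metric (Ferns, Panangaden, and Precup 2004). They account for rewards and have control guarantees in every MDP, but their approximations are piecewise constant.

Comanici and Precup (2011) joined the two by building the graph from the bisimulation metric. They supported the idea with experiments and with an error bound. The proof of that bound requires nonnegative features that sum to one, so it does not cover the eigenvectors their algorithm computes. Later work refined bases along with the metric (Comanici, Precup, and Panangaden 2015), or replaced the metric by one derived from a kernel (Castro et al. 2023). To our knowledge, the quality of the eigenvectors has remained open.

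Known results on Laplacian features do not settle it. Giorgi et al. (2026) bound the mean-square error for one policy in terms of the connectivity of its transition graph. Optimal rates for graph eigenvectors are known for samples from Euclidean domains and manifolds (Green, Balakrishnan, and Tibshirani 2021). On metric spaces, approximation theorems assume volume regularity and heat kernel or propagation estimates (Maggioni and Mhaskar 2008; Coulhon, Kerkyacharian, and Petrushev 2012). Comparisons of eigenvalue counts with covering numbers assume doubling (Burago, Ivanov, and Kurylev 2015; Pesenson 2019). A bisimulation metric need have none of these properties, since up to scale it can be any finite metric.

Our goal is a spectral basis that needs no such assumptions. We scale the neighborhood graph of each radius to be doubly stochastic, and add the resulting Laplacians with power-law weights. We prove that the eigenvectors are within a logarithmic factor of optimal at every truncation level (Theorem 1), and that they support convergent planning (Theorem 2). Similarities that depend on distance alone, including the one proposed in 2011, lose a polynomial factor (Theorem 3). Theorems 4 and 5 show the extent to which the logarithm is forced.

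We first fix notation and identify the best error that features chosen from the metric can achieve. We then construct the basis and prove its guarantees. We close with comparisons and lower bounds.

## Background

A finite MDP is a tuple $\langle S,A,P,R,\gamma\rangle$ with $n=|S|\ge2$ states, transition distributions $P^a_s$, rewards $R^a_s\in[0,1]$ and discount $\gamma\in(0,1)$. The optimal value function $V^*$ is the fixed point of
$$(\mathcal TV)(s)=\max_a\big(R^a_s+\gamma P^a_sV\big),$$
which is a $\gamma$-contraction in $\|\cdot\|_\infty$. We write $\langle f,g\rangle=f^Tg/n$, so that $\|f\|_2=\langle f,f\rangle^{1/2}$ is the root-mean-square norm. The diagonal matrix with diagonal $v$ is $D_v$.

A symmetric nonnegative matrix $W$ has Laplacian $L=D_{W\mathbf 1}-W$, which satisfies
$$f^TLg=\tfrac12\sum_{s,t}W(s,t)\,(f(s)-f(t))(g(s)-g(t)).\tag{1}$$
Its normalized Laplacians are $D_{W\mathbf 1}^{-1/2}LD_{W\mathbf 1}^{-1/2}$ and $D_{W\mathbf 1}^{-1}L$. The *first* $k$ eigenvectors are those with the smallest eigenvalues, with ties broken arbitrarily.

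## Bisimulation metrics

The bisimulation metric $M^*$ is the unique fixed point of the $\gamma$-contraction
$$F(M)(s,t)=\max_a\big[(1-\gamma)|R^a_s-R^a_t|+\gamma T_K(M)(P^a_s,P^a_t)\big],$$
where $T_K(M)$ is the Kantorovich distance with ground cost $M$. States at distance zero can be merged without changing optimal values. We assume this has been done, and write $d=M^*$ and $\Delta$ for its diameter.

Let $\mathrm{Lip}$ be the set of functions with $|f(s)-f(t)|\le d(s,t)$ for all $s,t$. Ferns, Panangaden, and Precup (2004) showed that
$$(1-\gamma)V^*\in\mathrm{Lip}.\tag{2}$$

For a nonnegative feature matrix $\Psi$ with $\Psi\mathbf 1=\mathbf 1$ and no zero column, Comanici and Precup (2011) bound the error of the induced aggregate MDP by
$$\frac{\varepsilon(\Psi)}{(1-\gamma)^2},\qquad \varepsilon(\Psi)=\big\|\operatorname{diag}(M^*\Psi D^{-1}_{\Psi^T\mathbf 1}\Psi^T)\big\|_\infty.\tag{3}$$

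We measure the quality of a feature space $E\subseteq\mathbb R^S$ by
$$e(E)=\max_{f\in\mathrm{Lip},\ \|f\|_\infty\le\Delta/2}\ \min_{g\in E}\|f-g\|_\infty .$$
Every $f\in\mathrm{Lip}$ meets the norm constraint after adding a constant, so the constraint is immaterial when $\mathbf 1\in E$. The least $e(E)$ over spaces of dimension $m$ is the Kolmogorov width of this class.

For $m<n$, let $\rho_m>0$ be the least $r$ such that $S$ can be partitioned into at most $m$ cells of diameter at most $r$. The indicators of such cells achieve $e(E)\le\rho_m/2$. The next lemma shows that $\rho_m$ is the right benchmark. Part (a) is the classical packing argument for widths (Lorentz 1966).

**Lemma 1:**

(a) If $\dim E\le m<n$, then $e(E)\ge\rho_m/4$.

(b) If $\Psi$ has $m<n$ columns, then $\varepsilon(\Psi)\ge\rho_m/2$.

(c) For any metric $d$ with $\Delta\le1/2$ and any $E$, some MDP has bisimulation metric $d$ and $\min_{g\in E}\|V^*-g\|_\infty\ge e(E)/(1-\gamma)$.

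**Proof:** (a) Take a maximal set of states with pairwise distances at least $\rho_m/2$. It has more than $m$ points, because its Voronoi cells have diameter less than $\rho_m$. It therefore supports a vector $\nu\perp E$ with $\|\nu\|_1=1$. The function $\frac{\rho_m}{4}\operatorname{sign}\nu$ is Lipschitz on this set, and extends to some $f\in\mathrm{Lip}$ with the same maximum norm. For $g\in E$ we have $\|f-g\|_\infty\ge\nu^T(f-g)=\rho_m/4$.

(b) Let $\mu_j$ be column $j$ of $\Psi$, scaled to sum to one. The diagonal entry at $s$ in (3) is $\sum_j\Psi(s,j)\sum_t\mu_j(t)d(s,t)$. So we can assign each $s$ to a column $j$ with $\sum_t\mu_j(t)d(s,t)\le\varepsilon(\Psi)$. Two states assigned to the same column are within $2\varepsilon(\Psi)$ of each other.

(c) Let $f_0$ attain $e(E)$. The two functions $3/4\pm f_0$ differ by $2f_0$, so one of them, $f$, is at distance at least $e(E)$ from $E$. Its values lie in $[1/2,1]$. Make every state absorbing. For each $z\in S$ include an action with reward $d(s,z)$, and add one more action with reward $f(s)$. Then $\max_a|R^a_s-R^a_t|=d(s,t)$, so $F(d)=d$. The last action is optimal, so $(1-\gamma)V^*=f$. □

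## Eigenfunctions that incorporate all scales

For $r\ge0$, write $s\sim_r t$ when $d(s,t)\le r$. In particular $s\sim_r s$. We scale this neighborhood graph to be doubly stochastic (Sinkhorn and Knopp 1967), a normalization used in spectral clustering by Zass and Shashua (2006). The key fact is that the scaled matrix has small Frobenius norm, however unevenly the states are distributed. The last step of the proof is a weighted form of the counting argument of Caro (1979) and Wei (1981).

**Lemma 2:** For each $r$ there is a unique positive vector $u$ such that
$$K_r(s,t)=u_su_t\,\mathbb 1[s\sim_r t]$$
has unit row sums. If $r\ge\rho_m$, then $\sum_{s,t}K_r(s,t)^2\le m$.

**Proof:** Consider $\frac12\sum_{s\sim_r t}e^{x_s+x_t}-\sum_sx_s$, where the first sum is over ordered pairs. The terms with $s=t$ make this function strictly convex and coercive. It therefore has exactly one stationary point. With $u_s=e^{x_s}$, stationarity says that $u_s\sum_{t\sim_r s}u_t=1$ for all $s$.

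Using $u_su_t\le(u_s^2+u_t^2)/2$, symmetry and the unit row sums,
$$\sum_{s,t}K_r(s,t)^2=\sum_{s,t}K_r(s,t)u_su_t\le\sum_su_s^2=\sum_s\frac{u_s}{\sum_{t\sim_r s}u_t}.$$
Partition $S$ into at most $m$ cells of diameter at most $r$. For $s$ in a cell $C$, the denominator is at least $\sum_{t\in C}u_t$. Each cell thus contributes at most 1. □

Our Laplacian is
$$L=\frac32\int_0^\infty(I-K_r)\,r^{-5/2}\,dr.\tag{4}$$
The integrand vanishes below the smallest positive distance, and the integral is the finite sum shown in Algorithm 1. Each $I-K_r$ is a graph Laplacian, hence so is $L$. Since $K_r=\mathbf 1\mathbf 1^T/n$ for $r\ge\Delta$, every pair of states has positive weight.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. For $1\le k<n$, define the length scale
$$h_k=\lambda_{k+1}^{-2/3}.$$

**Lemma 3:** For $m\le k<n$,
$$h_k\le\Big(1-\sqrt{m/(k+1)}\Big)^{-2/3}\rho_m.$$
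In particular, $h_{2m}\le2.3\,\rho_m$ when $2m<n$.

**Proof:** Put $\rho=\rho_m$. The weight in (4) has total mass $\rho^{-3/2}$ on $[\rho,\infty)$. Discarding the smaller radii gives $L\succeq\rho^{-3/2}(I-\bar K)$, where $\bar K$ is a convex combination of matrices $K_r$ with $r\ge\rho$. By Lemma 2 and convexity, the squared eigenvalues of $\bar K$ sum to at most $m$. Its $(k+1)$-th largest eigenvalue is therefore at most $\sqrt{m/(k+1)}$. The min-max principle gives the claim, and $(1-2^{-1/2})^{-2/3}<2.3$. □

Let $\Phi\in\mathbb R^{n\times k}$ hold the first $k$ eigenvectors, with $\Phi^T\Phi=I$. Let $E_k$ be their span and $\Pi=\Phi\Phi^T$ the projection onto it. For $\ell>0$ we also use the damped projection
$$G=\Phi D_c\Phi^T,\qquad c_i=e^{-\ell\lambda_i/\lambda_{k+1}}.$$

> **Algorithm 1**
>
> Given an MDP and a number of features $k<n$
>
> 1. $d\leftarrow$ the bisimulation metric, with positive values $r_1<\dots<r_p$ and $r_{p+1}=\infty$
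> 2. $L\leftarrow\sum_{i\le p}(r_i^{-3/2}-r_{i+1}^{-3/2})(I-K_{r_i})$
> 3. $\Phi\leftarrow$ the first $k$ eigenvectors of $L$
> 4. $\ell\leftarrow\ln\frac{2n}{1-\gamma}$, and $c_i\leftarrow e^{-\ell\lambda_i/\lambda_{k+1}}$ for $i\le k$
> 5. Starting from any $\theta\in\mathbb R^k$, **repeat** $\theta\leftarrow D_c\Phi^T\mathcal T(\Phi\theta)$

## Extending bisimulation bounds to eigenvector features

We treat short and long edges separately, as is usual for jump processes (Barlow, Grigor'yan, and Kumagai 2009). For $h>0$, split the integral (4) at $r=h$ to write $L=L_<+L_>$. Let $W_<$ be the edge weights of $L_<$. Each $K_r$ is stochastic and joins only states within distance $r$. Hence, for $f\in\mathrm{Lip}$ and every $s$,
$$\sum_tW_<(s,t)(f(s)-f(t))^2\le\frac32\int_0^hr^{-1/2}dr=3h^{1/2},\tag{5}$$
$$\|L_>f\|_\infty\le\frac32\int_h^\infty r^{-3/2}dr=3h^{-1/2}.\tag{6}$$
The exponent in (4) was chosen so that both integrals converge. This is what lets a single operator serve every $h$.

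The next lemma shows that diffusion changes a Lipschitz function slowly at every state. It adapts the entropy argument of Nash (1958).

**Lemma 4:** For $f\in\mathrm{Lip}$ and $h,\tau>0$,
$$\|f-e^{-\tau L}f\|_\infty\le3\tau h^{-1/2}+\sqrt{\tfrac32h^{1/2}\,\tau\ln n}.$$

**Proof:** Fix a state $s$, and let $p_t$ be row $s$ of $e^{-tL}$. It is a probability vector, strictly positive for $t>0$, and $\dot p_t=-Lp_t$. Thus
$$f(s)-(e^{-\tau L}f)(s)=\int_0^\tau p_t^TLf\,dt.$$
By (6), the part $L_>$ contributes at most $3\tau h^{-1/2}$ in absolute value.

The entropy $H(t)=-\sum_xp_t(x)\ln p_t(x)$ is continuous, starts at 0, and never exceeds $\ln n$. By (1), for $t>0$,
$$H'(t)=p_t^TL\ln p_t\ \ge\ \tfrac12\sum_{x,y}W_<(x,y)\,(p_t(x)-p_t(y))(\ln p_t(x)-\ln p_t(y)),$$
because every omitted term is nonnegative. The logarithmic mean is at most the arithmetic mean, so for $a,b>0$,
$$(a-b)^2\le(a-b)(\ln a-\ln b)\,\frac{a+b}2.$$
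Apply this inside (1), and then use Cauchy–Schwarz:
$$|p_t^TL_<f|^2\le H'(t)\cdot\tfrac12\sum_{x,y}W_<(x,y)\,\frac{p_t(x)+p_t(y)}2\,(f(x)-f(y))^2\le\tfrac32h^{1/2}H'(t).$$
The last step uses the symmetry of $W_<$ and (5). Finally, $\int_0^\tau\sqrt{H'(t)}\,dt\le\sqrt{\tau H(\tau)}\le\sqrt{\tau\ln n}$. □

**Theorem 1:** For every MDP, every $1\le k<n$, every $\ell\ge\ln(2n)$ and every $f\in\mathrm{Lip}$,
$$\|f-\Pi f\|_2\le4.3\,h_k,\qquad\|f-Gf\|_\infty\le6\,\ell\,h_k.\tag{7}$$
Consequently, for all $m<n/2$, the first $2m$ eigenvectors approximate every $f\in\mathrm{Lip}$ with root-mean-square error at most $10\rho_m$, and
$$e(E_{2m})\ \le\ 14\ln(2n)\,\rho_m\ \le\ 56\ln(2n)\min_{\dim E=m}e(E).$$

**Proof:** Split $L$ at $h=h_k$. Let $g=f-\Pi f$ and $q=\langle g,Lg\rangle^{1/2}$. Since $g\perp E_k$, we have $\|g\|_2\le h^{3/4}q$ and $q^2=\langle g,Lf\rangle$. By (1) and (5), $\langle f,L_<f\rangle\le\frac32h^{1/2}$. Using $0\preceq L_<\preceq L$ and (6),
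$$q^2\le\langle g,L_<g\rangle^{1/2}\langle f,L_<f\rangle^{1/2}+3h^{-1/2}\|g\|_2\le\big(\sqrt{3/2}+3\big)h^{1/4}q.$$
As $\sqrt{3/2}+3<4.3$, this gives $\|g\|_2\le4.3h$.

Now put $\tau=\ell/\lambda_{k+1}=\ell h^{3/2}$, so that $G=e^{-\tau L}\Pi$. For every vector $v$,
$$\|(e^{-\tau L}-G)v\|_\infty\le\sqrt n\,\|e^{-\tau L}(v-\Pi v)\|_2\le\sqrt n\,e^{-\ell}\,\|v-\Pi v\|_2.\tag{8}$$
Since $\ln n\le\ell$, Lemma 4 gives $\|f-e^{-\tau L}f\|_\infty\le4.3\,\ell h$. Adding (8) with $v=f$,
$$\|f-Gf\|_\infty\le4.3\,\ell h+\frac{4.3\,h}{2\sqrt n}\le6\,\ell h,$$
where we used $n\ge2$ and $\ell\ge\ln4$. The remaining claims follow from Lemma 3 and Lemma 1(a), with $\ell=\ln(2n)$. □

The spectrum also reveals how far the MDP can be aggregated. Combining (7) with Lemmas 1(a) and 3 gives, for $2\le k<n$,
$$\frac{\rho_k}{24\ln(2n)}\ \le\ \lambda_{k+1}^{-2/3}\ \le\ 2.3\,\rho_{\lfloor k/2\rfloor}.$$

Good approximation alone does not make planning converge, because a projection can expand the maximum norm. Averaging operators avoid this problem (Gordon 1995). By (8), $G$ is nearly an averaging operator, although it has rank $k$ and is built from signed features.

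**Theorem 2:** For every MDP and every $1\le k<n$, the iterates $\Phi\theta$ of Algorithm 1 converge geometrically, at rate $(1+\gamma)/2$, to a limit $\hat V$ with
$$\|\hat V-V^*\|_\infty\le\frac{12\,\ell\,h_k}{(1-\gamma)^2},\qquad\ell=\ln\frac{2n}{1-\gamma}.$$
If $k=2m$, then for every $\Psi$ as in (3) with $m$ columns,
$$\|\hat V-V^*\|_\infty\le\frac{28\,\ell\,\rho_m}{(1-\gamma)^2}\le56\,\ell\,\frac{\varepsilon(\Psi)}{(1-\gamma)^2}.$$

**Proof:** The iteration is $V\leftarrow G\mathcal TV$. The matrix $e^{-\tau L}$ is stochastic, and $\|v-\Pi v\|_2\le\|v\|_\infty$. So (8) gives
$$\|Gv\|_\infty\le\Big(1+\frac{1-\gamma}2\Big)\|v\|_\infty.$$
Hence $G\mathcal T$ is a contraction with modulus $\gamma(3-\gamma)/2\le(1+\gamma)/2$. Its fixed point satisfies
$$\|\hat V-V^*\|_\infty\le\|G\mathcal T\hat V-G\mathcal TV^*\|_\infty+\|GV^*-V^*\|_\infty\le\frac{1+\gamma}2\|\hat V-V^*\|_\infty+\frac{6\ell h_k}{1-\gamma},$$
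by (2) and (7). Rearrange, then apply Lemmas 3 and 1(b). □

Up to a logarithm and a doubling of the dimension, the eigenvectors therefore satisfy the bound (3) of the *best* feature map $\Psi$. A policy that is greedy for $\hat V$ loses at most $\frac{2\gamma}{1-\gamma}\|\hat V-V^*\|_\infty$ at every state (Singh and Yee 1994).

A rough metric is enough. Our upper bounds in terms of $h_k$ and $\rho_m$ never used the triangle inequality, so $d$ may be any symmetric upper bound on $M^*$ with zero diagonal. Stop after $j$ iterations of $F$, and for $s\ne t$ round $F^j(0)(s,t)+\gamma^j$ up to a power of two. The result lies between $M^*$ and $2(M^*+\gamma^j)$. The bounds then hold with $2(\rho_m+\gamma^j)$ in place of $\rho_m$, and at most $1+j\log_2(1/\gamma)$ graphs have to be scaled.

## Comparisons and lower bounds

Most of the metrics below have integer distances. Rescaling to diameter $1/2$ preserves every ratio $e(E)/\rho_m$. By Lemma 1(c), each lower bound on $e(E)$ is then attained by the optimal value function of an actual MDP. We repeatedly use the following test:
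$$\nu\perp E,\quad\nu^T\mathbf 1=0,\quad\|\nu\|_1=1\quad\Longrightarrow\quad e(E)\ge|\nu^Tf|\ \text{ for all }f\in\mathrm{Lip}.\tag{9}$$
In particular, if every feature takes equal values at $s$ and $t$, then $e(E)\ge d(s,t)/2$.

### Similarities that depend only on distance

Comanici and Precup (2011) use the normalized Laplacian of $e^{-d}$, rescaled affinely to $[0,1]$. This basis can fail even with $n-1$ features.

Take two sides, each made of three clusters of $b\ge3$ states. Distances are $\delta<1/4$ inside a cluster, $1/4$ across the sides, and $y\in[1/4,1/2]$ between clusters on the same side. Put $w=1+(b-1)e^{-\delta}$. On vectors of mean zero, the eigenvalues of $e^{-d}$ are
$$1-e^{-\delta},\qquad w-be^{-y},\qquad w+2be^{-y}-3be^{-1/4}.$$
The first two are positive. The third belongs to the vector $\sigma$ that is $+1$ on one side and $-1$ on the other. It is positive at $y=1/4$ and negative at $y=1/2$, so we can choose $y$ to make it zero.

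The graph is regular, and the rescaling preserves the order of these eigenvalues. Thus $\sigma$ is the last eigenvector. Since $\sigma/8\in\mathrm{Lip}$, the first $n-1$ eigenvectors have error at least $1/8$ in both norms. Selecting from the other end of the spectrum omits the constants instead. Yet $\rho_6\le\delta$, so twelve eigenvectors of (4) have root-mean-square error at most $10\delta$, for $\delta$ as small as we like.

Changing the bandwidth or the shape of the similarity does not give a basis that is good at every size, even if the choice is tailored to the metric.

**Theorem 3:** For infinitely many $n$ there are an $n$-point metric $d$ and an integer $T\ge n^{1/20}/2$ with the following property. Let $\kappa\ge0$ be any nonincreasing function that is not constant on the positive distances. Take the Laplacian of $W=\kappa(d)$, or either normalized Laplacian. Then for some $m$, the span $E$ of its first $Tm$ eigenvectors has $e(E)\ge T\rho_m/2$.

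**Proof:** Let $T\ge2$ be a power of two, $b=2T^2$ and $J=b^8$. The space consists of the following blocks, with distance $T^2$ between different blocks.

- One cycle of $b$ states with its path metric. Its diameter is $T^2$.
- For each $x\in\{T,2T,4T,\dots,T^2/2\}$, a block with two sides of $b^7$ states each. Distances are $x$ across the sides and $2x$ within a side.
- $J$ blocks, each made of $b$ clusters of $b$ states. Distances are 1 within a cluster and $T$ between clusters.

The first two kinds contain at most $J$ states in total. Hence $n\le2b^{10}\le(2T)^{20}$. Making those states singleton cells shows that
$$\rho_{2J}\le T,\qquad\rho_{J(b+1)}\le1.$$

Put $\beta(x)=\kappa(x)-\kappa(T^2)$ and $g=n\kappa(T^2)$, so that $\beta(1)>0$. The degree $\omega=(W\mathbf 1)(s)$ is constant on each block. Each vector in the table below is supported on one block and has mean zero. It is an eigenvector of the Laplacian with eigenvalue $\lambda$, and of both normalized Laplacians with eigenvalue $\lambda/\omega$. Write $\omega_0=g+\beta(0)+(b-1)\beta(1)$.

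| Eigenvectors | $\lambda$ | Degree |
|---|---|---|
| Nonconstant Fourier modes of the cycle | $\ge g+16\beta(1)/b^2$ | $\omega\le\omega_0$ |
| $J(b-1)$ coarse modes, constant on clusters | $g+b^2\beta(T)$ | $\omega\ge\omega_0$ |
| $Jb(b-1)$ fine modes, with mean zero on each cluster | $g+b\beta(1)+(b^2-b)\beta(T)$ | $\omega-\lambda=\beta(0)-\beta(1)$ |
| The $\pm1$ vector $\sigma_x$ of a two-sided block | $g+2b^7\beta(x)$ | $\omega-\lambda\le\beta(0)-b^7(\beta(x)-\beta(2x))$ |

The first row keeps only the edges of length 1 and uses $4\sin^2(\pi/b)\ge16/b^2$. Since degrees are constant on blocks, each listed vector is orthogonal to every eigenvector with a different eigenvalue, for all three Laplacians.

*Case 1: $\beta(T)\le\beta(1)/b^4$.* The coarse modes have strictly smaller $\lambda$ and $\lambda/\omega$ than every cycle mode. Take $m=2J$. Since $Tm\le J(b-1)$, the first $Tm$ eigenvectors are orthogonal to all the cycle modes, and so are constant on the cycle. By (9), $e(E)\ge T^2/2\ge T\rho_m/2$.

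*Case 2: $\beta(T)>\beta(1)/b^4$.* There are fewer than $b$ differences $\beta(x)-\beta(2x)$, and they sum to $\beta(T)$. So some $x$ satisfies
$$b^7(\beta(x)-\beta(2x))>b^2\beta(1).$$
Compared with the fine modes, $\sigma_x$ then has strictly larger $\lambda$ and strictly smaller $\omega-\lambda$. As $\omega-\lambda\ge0$ for the fine modes, $\sigma_x$ also has strictly larger $\lambda/\omega$. Take $m=J(b+1)$. Since $Tm\le Jb(b-1)$, the first $Tm$ eigenvectors are orthogonal to $\sigma_x$. The function $x\sigma_x/2$ is in $\mathrm{Lip}$, so (9) gives $e(E)\ge x/2\ge T\rho_m/2$. □

### The logarithmic factor

Our Laplacian is one mixture of the scaled neighborhood graphs. No other mixture removes the logarithm. This remains true if the weights are tuned to the metric and to $m$, and it includes the use of a single radius.

**Theorem 4:** For every integer $C\ge1$ there is $c>0$ such that, for infinitely many $n$, some $n$-point metric and some $m$ have the following property. Let $L'=\sum_ra_r(I-K_r)$, where $r$ ranges over the positive distances, all $a_r\ge0$, and $a_r>0$ for some $r<\Delta$. Then the span $E$ of the first $Cm$ eigenvectors of $L'$ has $e(E)\ge c\,\rho_m\ln n$.

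In the excluded case, $L'$ is a multiple of $I-\mathbf 1\mathbf 1^T/n$ and determines no basis.

**Proof:** Let $B=5C$, and fix a prime $p\equiv1\pmod4$ with $\sqrt p\ge24B$. For every large prime $q\equiv1\pmod{4p}$, Lubotzky, Phillips, and Sarnak (1988) construct a $(p+1)$-regular graph $X$ with $N=q(q^2-1)/2$ vertices and girth at least $2\log_pq$. Its adjacency matrix $A_X$ has norm at most $2\sqrt p$ on vectors of mean zero.

Let $\Delta=\lfloor\log_pq\rfloor$. Our space has the following blocks, at distance $\Delta$ from one another.

- The graph $X$, with its path metric truncated at $\Delta$. By the girth bound, its diameter is $\Delta$.
- For each $1\le l<\Delta$, $\lceil N/2^l\rceil$ copies of $\{0,1\}\times\{1,\dots,2^lB+1\}$. The distance from $(i,z)$ to $(i',z')$ is $l\,\mathbb 1[i\ne i']+\mathbb 1[z\ne z']$.

Use singletons in $X$ and two cells in each other block. This gives at most $3N+2\Delta\le5N$ cells, so $\rho_m\le1$ for $m=5N$. Also $n\le N+8BN\Delta$, so $\Delta\ge\ln n/(5\ln p)$ for large $q$.

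For $r<\Delta$, the neighborhood graph is regular on each block, so $K_r$ averages over balls of radius $r$. The matrix $K_\Delta$ annihilates vectors of mean zero. The first eigenvectors of $L'$ are those with the largest eigenvalues of $K=\sum_ra_rK_r$.

Consider a mean-zero function on one block of type $l$ that depends only on $z$. The matrix $K_l$ multiplies it by $1/(2^lB+2)$, and every other $K_r$ in the sum annihilates it. Over all copies, such functions span at least $BN=Cm$ dimensions. So $K$ has at least $Cm$ eigenvalues equal to
$$\eta=\max_{l<\Delta}\frac{a_l}{2^lB+2}>0.$$

On $X$, for $l<\Delta$, the girth bound implies that the indicator matrix of $\sim_l$ counts non-backtracking walks of length at most $l$. It therefore equals
$$p^{l/2}U_l\Big(\frac{A_X}{2\sqrt p}\Big)+p^{(l-1)/2}U_{l-1}\Big(\frac{A_X}{2\sqrt p}\Big),$$
where $U_l$ is the Chebyshev polynomial of the second kind (Davidoff, Sarnak, and Valette 2003, Section 1.4). We have $|U_l|\le l+1$ on $[-1,1]$, and each ball has at least $p^l$ points. On mean-zero functions supported on $X$, the norm of $K_l$ is thus at most $(2l+1)p^{-l/2}\le(3/\sqrt p)^l$. On this invariant subspace, the norm of $K$ is at most
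$$\eta\sum_{l\ge1}(2^lB+2)\Big(\frac3{\sqrt p}\Big)^l\le2B\eta\sum_{l\ge1}(4B)^{-l}<\eta.$$
So the first $Cm$ eigenvectors are constant on $X$. By (9), $e(E)\ge\Delta/2\ge\rho_m\ln n/(10\ln p)$. □

Some loss is unavoidable for a much wider class of methods. Suppose a matrix is computed from $d$ by any rule that ignores the names of the states. It then commutes with every isometry, so any sum of its eigenspaces is invariant under isometries. An invariant space must contain whole irreducible blocks, a cost that Chlon and Chlon (2026) discuss for low-rank matrix approximation. We show that here the cost is unbounded, using the rank-metric codes of Delsarte (1978) and Gabidulin (1985).

**Theorem 5:** Let $N\ge2$, $n=2^{N^2}$ and $m=n/2^N$. There is an $n$-point metric for which every isometry-invariant space $E$ with $\dim E<2^{N/2}m/4$ has
$$e(E)\ge\tfrac13(\log_2n)^{1/4}\rho_m.$$

**Proof:** Let $S$ be the $N\times N$ matrices over $\mathbb F_2$, with $d(x,x')=\operatorname{rank}(x-x')$. Grouping matrices that agree outside the first row shows that $\rho_m\le1$.

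Translations are isometries, so $E$ is spanned by characters $\chi_y(x)=(-1)^{\operatorname{tr}(xy)}$. Multiplication on either side by an invertible matrix is also an isometry. Hence $E$ contains either all or none of the $\chi_y$ with $y$ of a given rank. The number of matrices of rank $N-v$ is
$$\binom{N}{v}_{\!2}\ \prod_{i=0}^{N-v-1}(2^N-2^i)\ \ge\ 2^{v(N-v)}\cdot\frac{2^{N(N-v)}}4=\frac{n\,2^{-v^2}}4,$$
where the first factor is the Gaussian binomial coefficient. So rank $N-v$ can occur in $E$ only if $v^2>N/2$. Every $\chi_y\in E$ thus has $\operatorname{rank}y\le j$, where $j=N-\lceil\sqrt{N/2}\,\rceil$. Such a character depends only on the restriction of $x$ to some $j$-dimensional subspace.

View the matrices as $\mathbb F_2$-linear maps on the field $\mathbb F_{2^N}$. Let $\mathcal C$ be the set of maps $z\mapsto\sum_{i=0}^{j-1}\alpha_iz^{2^i}$ with $\alpha_i\in\mathbb F_{2^N}$. Let $\mathcal C'$ be its translate by $z\mapsto z^{2^j}$. A nonzero polynomial in $\mathcal C$ has fewer than $2^j$ roots, and $|\mathcal C|=2^{Nj}$. So restriction to any $j$-dimensional subspace is a bijection from $\mathcal C$ onto the linear maps from that subspace to the field. The same then holds for $\mathcal C'$.

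Every function in $E$ therefore has the same mean on $\mathcal C$ and on $\mathcal C'$. The difference between a member of $\mathcal C'$ and a member of $\mathcal C$ has at most $2^j$ roots, hence rank at least $N-j$. Apply (9), with $\nu$ half the difference of the two uniform distributions and $f$ the distance to $\mathcal C$. This gives $e(E)\ge(N-j)/2\ge\sqrt{N/8}\ge\frac13(\log_2n)^{1/4}$. □

### An exponential gain over aggregation

By Theorem 1, the eigenvectors are never much worse than aggregation in the maximum norm. In the root-mean-square norm they can be exponentially more compact.

**Proposition 1:** Let $S=\{-1,1\}^N$ with the Hamming metric, $N\ge2$. The first $N+1$ eigenvectors of (4) approximate every $f\in\mathrm{Lip}$ with mean squared error at most $N/8$. Any partition whose indicators do the same has at least $e^{N/4}$ cells.

**Proof:** Each $K_r$ averages over balls, so the characters $\chi_I(x)=\prod_{i\in I}x_i$ are eigenvectors. The eigenvalue is the mean of $\chi_I$ on the ball around $\mathbf 1$. Fix $i\in I$ and an integer $r$. Flipping coordinate $i$ cancels all terms of this mean except the $\binom{N-1}r$ points at distance exactly $r$ with $x_i=1$. Among nonempty $I$, the eigenvalue is therefore largest when $|I|=1$, and strictly so for $r=1$.

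So $E_{N+1}$ is the space of affine functions. For $f\in\mathrm{Lip}$, Parseval's identity gives $\sum_I|I|\hat f(I)^2\le N/4$. The terms with $|I|\ge2$ thus have total squared mass at most $N/8$.

Now take a partition into $m$ cells. Let $x$ be uniform and $Z$ its cell. The functions $f_z(x)=z^Tx/2$, for $z\in S$, are in $\mathrm{Lip}$. Averaged over $z$, their mean squared error is
$$\tfrac14\Big(N-\sum_i\mathbb E\big[\mathbb E[x_i\mid Z]^2\big]\Big).$$
By Pinsker's inequality, the sum is at most twice the total mutual information $\sum_iI(x_i;Z)$. Since the coordinates are independent, this total is at most $\ln m$. An error of at most $N/8$ therefore requires $\ln m\ge N/4$. □

## Conclusion and future work

Spectral decomposition of a bisimulation metric yields near-optimal features in every finite MDP, provided that the graph is balanced separately at each radius. One ordered basis then serves every feature budget, its eigenvalues certify its error, and planning with it converges. Converting distances directly into similarities can lose a polynomial factor, whereas our construction loses a logarithm.

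The guarantees cover $V^*$ and all other Lipschitz functions. The value of an arbitrary policy need not be Lipschitz for $M^*$. To evaluate a fixed policy, one should apply the results to the Markov chain it induces, with the on-policy metric (Castro 2020). We have not reduced the cost of an iteration of $F$. Finally, the worst-case loss of the best symmetric method lies between $(\log n)^{1/4}$ and $\log n$, and we leave its exact order open.
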